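# RANDOMIZED OBLIQUE MATCHING PURSUIT UNDER NULL SPACE CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The success of $\ell_1$ minimization depends only on the null space of the sensing matrix, whereas matching pursuit depends on its Gram matrix. This paper shows that, for signals with random support and random signs, an oblique operator closes the gap up to logarithmic factors in two broad regimes. Suppose that $\ell_1$ minimization recovers every $K$-sparse vector of length $p$, and that either $K$ is proportional to $p$ or the null space constant is at most $c/\log^4p$. For any known product prior in which no position is too likely, one oblique operator then recovers noiseless signals of expected sparsity $K/\mathrm{polylog}(p)$ with high probability. The dynamic range is arbitrary and no wrong atom is selected. The pursuit draws each atom with probability proportional to a power of its correlation. If any decoder satisfies the standard $\ell_2/\ell_1$ error bound, a corresponding result holds in Gaussian noise, with an operator computed by semidefinite programming.

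***Index Terms***— matching pursuit, oblique projection, null space property, signal prior, support recovery

## 1. INTRODUCTION

For an $n\times p$ sensing matrix $X$, the null space property describes exactly when $\ell_1$ minimization recovers all sparse vectors [2]. Guarantees for Orthogonal Matching Pursuit (OMP) ask for more, such as a random matrix [3] or a restricted isometry [4].

Chi and Calderbank [1] proposed to rescue matching pursuit on poorly conditioned matrices by borrowing the mismatched filter from radar. Their Oblique Matching Pursuit (ObMP) correlates the residual with a second matrix $Y$, designed from $X$ and a prior on the support. Their experiments show large gains. Their recovery theorem, however, covers only one-step thresholding, and their generalized Welch bound confines it to sparsity $O(\sqrt n)$ when $p\ge 2n$. This leaves the question behind the proposal open: if convex optimization succeeds on a matrix, can a suitable $Y$ make the greedy algorithm succeed too?

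We give positive answers for random supports and signs, after randomizing the selection rule of ObMP. The main result, Theorem 2, assumes only that $X$ has the null space property of order $K$. It gives noiseless recovery at sparsity $K/L$, with one step per nonzero entry. The loss $L$ is polylogarithmic when $K$ is proportional to $p$, or when the null space constant is at most $c/\log^4p$. We do not obtain a polylogarithmic loss outside these regimes. Theorem 3 treats noise, assuming that some $\ell_2/\ell_1$ stable decoder exists. Theorem 4 treats matrices on which $\ell_1$ minimization is stable only for supports typical of the prior.

Correlating with a second matrix goes back to Schnass and Vandergheynst [5]. Lee et al. [6] analyze oblique pursuits that are assumed to satisfy restricted biorthogonality. Juditsky and Nemirovski [7] relate linear filters to null space conditions, but their uniform guarantees stop at $O(\sqrt n)$ when $p\ge2n$. For random signals, the OMP bounds of [8, 9] reach nearly linear sparsity when the coefficients decay. A nearly linear bound is stated in [10] for matrices with the strong coherence property. These average-case results start from a good Gram matrix, while here it must be constructed from the null space. Randomized selection was used for a different purpose by Elad and Yavneh [11].

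Section 2 describes the algorithm and a design criterion for $Y$. Section 3 proves that the criterion guarantees recovery and constructs operators that meet it. Section 4 gives examples, and Section 5 concludes.

## 2. FRAMEWORK

We observe
$$z=X\beta+\eta\in\mathbb C^n,\qquad \eta\sim\mathcal{CN}(0,\sigma^2I).$$
The support $S$ contains each index $i$ independently with known probability $w_i$. On $S$ we have $\beta_i=s_id_i$, where the $s_i$ are independent uniform signs. Off $S$ we put $s_i=0$. The nonzero amplitudes $d_i$ are arbitrary. They may depend on $S$, but not on the signs or the noise. When $\sigma>0$ we normalize so that $\beta_{\min}=\min_{i\in S}|\beta_i|\ge1$.

Write $k=|S|$, $\bar k=\sum_iw_i$, $W=\mathrm{diag}(w)$ and $\|u\|_w^2=\sum_jw_j|u_j|^2$. Throughout, $p\ge16$, the letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm. The same proofs work over $\mathbb R$.

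---
**Algorithm 1** Randomized Oblique Matching Pursuit

1. $A:=\emptyset$, $r:=z$
2. **repeat** $k$ times
3. &emsp; $f:=Y^Hr$
4. &emsp; draw $j$ with probability $|f_j|^q/\sum_l|f_l|^q$
5. &emsp; $A:=A\cup\{j\}$
6. &emsp; $r:=z-X_A(Y_A^HX_A)^{-1}Y_A^Hz$
7. **return** $A$

---

We fix $q=C_0\log p$ for a large absolute constant $C_0$. An undefined step counts as failure. The limit $q\to\infty$ is the ObMP of [1], except that we allow the columns $y_i$ of $Y$ to have unequal lengths. Rescaling the columns $x_i$ of $X$ does not change the algorithm.

Normalize $Y$ so that $y_i^Hx_i=1$, write $Y^HX=I+E$, and put $Z=[XW^{1/2},\ \sigma I]$. The design criterion is
$$\gamma(X,Y)=\max\Big\{\max_{i\ne j}|y_i^Hx_j|,\ \max_i\|y_i^HZ\|,\ \max_j\|W^{1/2}Y^Hx_j\|,\ \|W^{1/2}Y^HZ\|\Big\}.\tag{1}$$
The first term is the worst cross-term. The second measures the power received by a filter, and the third measures the power spread by an atom. Minimizing (1) over $Y$ is a semidefinite program, and we denote its value by $\gamma^*(X)$. The fourth term costs only a constant factor.

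**Lemma 1.** *If some normalized $Y$ makes the first three terms of (1) at most $\gamma\le1/2$, then $\gamma^*(X)\le4\gamma$.*

*Proof:* Let $N=Y^HZ$ and $M=W^{1/2}N$. Let $F$ be the pseudoinverse of the part of $M$ with singular values above $\gamma$. Put $\tilde Y^H=Y^H-NFW^{1/2}Y^H$. Then
$$\tilde Y^HZ=N(I-FM),\qquad W^{1/2}\tilde Y^H=(I-MF)W^{1/2}Y^H.$$
Both $FM$ and $MF$ are orthogonal projections, so the second and third terms do not increase. The fourth becomes $\|M-MFM\|\le\gamma$. Each entry of $Y^HX$ changes by at most $\gamma\|F\|\gamma\le\gamma$. Restoring the unit diagonal costs at most a factor of 2. $\square$

**Lemma 2.** *Let $\gamma=\gamma(X,Y)\le1$. With probability at least $1-1/(2p)$ we have $\|E_{SS}\|\le C\gamma\log p$, and $\|E_{jS}\|$, $\|E_{Sj}\|$ and $\sigma\|Y_{S\cup\{j\}}\|$ are at most $C\gamma\sqrt{\log p}$ for all $j$.*

*Proof:* Let $H$ be real with zero diagonal and entries bounded by $\mu$. Suppose that the rows of $HW^{1/2}$ and the columns of $W^{1/2}H$ have norm at most $\nu$. By [9, Theorem 3 and Remark 8], for $r\ge2e^2\|W^{1/2}HW^{1/2}\|$,
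$$\Pr(\|H_{SS}\|\ge r)\le216\,p\exp\big(-\min\{r^2/(4e^2\nu^2),\ r/(2\mu)\}\big).$$
Apply this to the real and imaginary parts of $E$. Here $w_i\le\gamma^2$, so $\|W^{1/2}EW^{1/2}\|\le2\gamma$.

For the other bounds we use the Chernoff inequality [12]. If independent positive semidefinite $d\times d$ matrices and their expected sum all have norm at most $\gamma^2$, then their sum has norm above $u\gamma^2$ with probability at most $d(e/u)^u$. Apply it to the summands $1_{i\in S}|E_{ji}|^2$, $1_{i\in S}|E_{ij}|^2$ and $1_{i\in S}\sigma^2y_iy_i^H$, the last on the span of the $y_i$. $\square$

## 3. RECOVERY BY OBLIQUE MATCHING PURSUIT

A small value of (1) is enough for recovery, whatever the dynamic range.

**Theorem 1.** *In the model of Section 2, if $\gamma(X,Y)\le c/\log^3p$, then Algorithm 1 returns $S$ with probability at least $1-1/p$.*

The difficulty is that the remaining atoms depend on the signs, so their interference is not a sum of independent terms. We control this dependence by a gradient estimate in the style of Bakry and Émery [13].

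*Proof:* Let $c_0$ be a small absolute constant and put $\epsilon=c_0^2/q^2$. The constants $C$ below do not depend on $c_0$ or $q$. By Lemma 2, with probability at least $1-1/(2p)$,
$$\|E_{S'S}\|\le\epsilon,\qquad \sigma\|Y_{S'}\|\le\epsilon\beta_{\min}\qquad\text{for every }S'=S\cup\{j\}.\tag{2}$$
Fix such a nonempty $S$ and its amplitudes.

We may replace the noise by $\sigma Q\zeta$, where $\zeta$ is a vector of independent signs and $\|Q\|\le1$. Indeed, the Gaussian law is a weak limit of such laws. The success probability is a bounded function of $\eta$ that is continuous outside finitely many hyperplanes, so a uniform bound passes to the limit.

**Step 1: continuous time.** Suppose that $A\subseteq S$ has been selected, and let $e\in\mathbb C^S$ be the error in the fitted coefficients. Then $f_j=0$ on $A$ and $f_j=\beta_j+\xi_j$ off $A$, where $\xi$ is the unique solution of
$$\xi=E_{\cdot S}\,e+Y^H\eta,\qquad e_i=\beta_i\ \ (i\notin A),\qquad e_i=-\xi_i\ \ (i\in A).\tag{3}$$
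Let time $t$ run from $-\infty$, and select $j$ at rate $(|f_j|/\tau_t)^q$, where $\tau_t=\exp(-t/q)$. The successive selections have the law of Algorithm 1.

For $i\in S$ put $\rho_i(t)=(|\beta_i|/\tau_t)^q$, so that $\dot\rho_i=\rho_i$. Call $i$ *waiting* if $\rho_i<2^{-q}$, *active* if $2^{-q}\le\rho_i<2q$, and *expired* otherwise. These labels are deterministic. We consider only times before the last expiry.

Let $m_t$ be the largest unexpired magnitude, and put $\kappa_t=c_0m_t/q$. Then $m_t\le2\tau_t$, and active indices satisfy $|\beta_i|\ge\tau_t/2\ge m_t/4$.

**Step 2: a comparison process.** Let $\phi$ be the odd function with $\phi'(x)=\min\{1,(2-|x|)_+\}$. Define
$$\chi(u)=\kappa_t\big[\phi(\mathrm{Re}\,u/\kappa_t)+\mathrm i\,\phi(\mathrm{Im}\,u/\kappa_t)\big].$$
This map is odd, 1-Lipschitz, bounded by $3\kappa_t$, and equal to the identity on $|u|\le\kappa_t$. Its real derivative is $1/\kappa_t$-Lipschitz.

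A *state* is a triple $(A,s,\zeta)$ with $A\subseteq S$. Let $\bar A$ be $A$ together with the expired indices. From now on $\xi$ denotes the solution of
$$\xi=E_{\cdot S}\,e+Y^H\eta,\qquad e_i=\beta_i\ \ (i\notin\bar A),\qquad e_i=-\chi(\xi_i)\ \ (i\in\bar A).\tag{4}$$
It exists and is unique by contraction. If $\bar A=A$ and $\|\xi\|_\infty\le\kappa_t$, it agrees with (3).

The comparison process adds each active $i$ to $A$ at rate
$$\lambda_i=\rho_i\,|1+\chi(\xi_i)/\beta_i|^q=\rho_i\,(1+O(c_0))\in[\rho_i/2,\,2\rho_i],\tag{5}$$
and makes no other jumps. Adding an index already in $A$ has no effect.

**Step 3: the effect of one move.** A *move* $a$ does one of three things: it adds an active index $i$, flips the sign of an unexpired index $i$, or flips a coordinate of $\zeta$. Put $b_a=|\beta_i|$ in the first two cases and $b_a=\beta_{\min}$ in the third. Then $b_a\le m_t$ and $h_a:=b_a/\tau_t\le2$. Let $\nabla_a$ denote the change in a function under $a$, and write $\nabla_i$ for the addition of $i$. These operators commute.

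Fix $S'=S\cup\{j\}$ and put $J_{ia}=\nabla_a\xi_i/b_a$ for $i\in S'$. Regard $J$ as acting on real vectors, and let $J^\circ=(|J_{ia}|^2)$. We claim that in every state
$$\|J\|\le12\epsilon,\qquad (m_t/\kappa_t)\|J^\circ\|\le\|J\|.\tag{6}$$

A move changes directly either one $e_i$ with $i\notin\bar A$, by at most $2b_a$, or one coordinate of $\zeta$, or nothing. Let column $a$ of $\Gamma$ be the resulting change in the right side of (4) on $S'$, divided by $b_a$. By (2), each of the three types of move gives a block of $\Gamma$ with norm at most $2\epsilon$.

Since $\chi$ is 1-Lipschitz, $\|J_{\cdot a}\|\le2\epsilon+\epsilon\|J_{\cdot a}\|$, and so $\|J_{\cdot a}\|\le4\epsilon$. Thus $J^\circ$ has column sums at most $16\epsilon^2$ and row sums at most $2\|J\|^2$. Schur's test gives $\|J^\circ\|\le6\epsilon\|J\|$, which proves the second inequality in (6).

Taylor expansion of $\chi$ in (4) gives
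$$J=\Gamma+E_{S'S}(-\Phi J+R),$$
where $\Phi$ is a real-linear contraction independent of $a$, and $|R_{ia}|\le(m_t/\kappa_t)J^\circ_{ia}$. Hence $\|J\|\le6\epsilon+2\epsilon\|J\|$, proving (6).

Next consider the rates. As a function of $\xi_i$, the ratio $\lambda_i/\rho_i$ has derivative bounded by $Cq/\tau_t$, and this derivative is $Cq/(\tau_t\kappa_t)$-Lipschitz. Taylor expansion and (6) therefore give, for active $i$,
$$\nabla_a\lambda_i=\lambda_i\,(h_aP_{ia}+P^0_{ia}),\qquad \|P\|\le Cq\epsilon.\tag{7}$$
The term $P^0_{ia}$ accounts for the explicit $\beta_i$ in (5). It vanishes unless $a$ flips $s_i$, and then $|P^0_{ia}|\le Cc_0$.

**Step 4: the gradient estimate.** Fix a time $t_1$ and an index $j$. For $t\le t_1$, let $\Psi_t$ be the expectation of $\mathrm{Re}\,\xi_j(t_1)$ for the comparison process started from a given state at time $t$. The imaginary part is treated identically. With $\mathcal L=\sum_{i\text{ active}}\lambda_i\nabla_i$ we have $(\partial_t+\mathcal L)\Psi=0$. The differences $\psi_a=\nabla_a\Psi$ therefore satisfy
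$$(\partial_t+\mathcal L)\psi_a^2=\sum_i\lambda_i(\nabla_i\psi_a)^2-2\psi_a\sum_i(\nabla_a\lambda_i)(\psi_i+\nabla_i\psi_a).\tag{8}$$
Put $\omega_a=1+h_a^2/4\in[1,2]$, so that $\dot\omega_a=h_a^2/(2q)$. Define
$$\mathcal U=\sum_a\omega_a\psi_a^2,\qquad \mathcal H=\sum_ah_a^2\psi_a^2,\qquad \mathcal D=\sum_{a,i}\lambda_i(\nabla_i\psi_a)^2.$$

Once $i\in A$, neither adding $i$ nor flipping $s_i$ changes $\Psi$. For these two moves $\nabla_i\psi_a=-\psi_a$, and so
$$\mathcal D\ge\sum_i\lambda_i\big(\psi_i^2+\psi_{\mathrm{flip}(i)}^2\big).\tag{9}$$

Multiply (8) by $\omega_a$, sum over $a$, and insert (7). By (9), the terms containing $P^0$ total at most $Cc_0\mathcal D$ in absolute value. By Cauchy–Schwarz, (9) and $\lambda_i\le4q$, those containing $P$ total at most $C\|P\|\sqrt{q\mathcal H\mathcal D}$. Hence
$$(\partial_t+\mathcal L)\,\mathcal U\ge\frac{\mathcal H}{2q}+(1-Cc_0)\mathcal D-Cc_0^2\sqrt{\mathcal H\mathcal D/q}\ \ge\ \frac{\mathcal D}2.$$

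When an index becomes active, $\mathcal U$ gains a nonnegative term. When an index expires, the terms removed from $\mathcal U$ are zero, because $\Psi$ no longer depends on that index. At time $t_1$, (6) gives $\mathcal U\le V^2$ with $V=17\epsilon m_{t_1}$. Dynkin's formula now shows that, from any state at any time $t\le t_1$,
$$\mathcal U_t+\tfrac12\,\mathbb E\int_t^{t_1}\mathcal D\ \le\ V^2.\tag{10}$$

**Step 5: concentration.** Take $t_0\le t_1$ before any index is active, and condition on $(s,\zeta)$. Along the process, $M_t=\Psi_t-\Psi_{t_0}$ is a martingale. By (10) its jumps are at most $V$, and by (9) its predictable variation grows at rate at most $\mathcal D$. Since $\exp(x)-1-x\le x^2$ for $|x|\le1$,
$$\mathbb E\exp\Big(\pm\frac{M_{t_1}}{2V}-\frac1{4V^2}\int_{t_0}^{t_1}\mathcal D\Big)\le1.$$
Expand $\exp(\int\mathcal D/(4V^2))$ in time-ordered integrals and apply (10) to each factor. This bounds its mean by $\sum_{l\ge0}2^{-l}=2$ (Khas'minskii's argument). Cauchy–Schwarz then gives
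$$\mathbb E\exp(\pm M_{t_1}/(4V))\le\sqrt2.$$

Negating $(s,\zeta)$ negates $\xi$ and preserves the rates. Thus $\Psi_{t_0}(\emptyset,s,\zeta)$ has mean zero. By (10), its squared changes under single flips sum to at most $V^2$. Any such function on the discrete cube exceeds $x$ in modulus with probability at most $2\exp(-x^2/V^2)$ [14, Chapter 5].

Since $\kappa_{t_1}/V=q/(17c_0)$, a small $c_0$ gives
$$\Pr\big(|\xi_j(t_1)|>\kappa_{t_1}/2\big)\le C\exp(-q).\tag{11}$$

Both $\xi$ and $\kappa_t$ change only at jumps and expiries. A jump changes $\xi_j$ by at most $4\epsilon m_t\le\kappa_t/2$. It can therefore cause $\|\xi\|_\infty>\kappa_t$ only from a state with $\|\xi\|_\infty>\kappa_t/2$. The total jump rate is at most $\sum_{i\text{ active}}2\rho_i$, whose integral is at most $4kq$. Applying (11) initially, at expiries, and under this integral yields
$$\Pr\big(\|\xi(t)\|_\infty>\kappa_t\text{ for some }t\big)\le Cp^2q\exp(-q).\tag{12}$$

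**Step 6: coupling.** Give each index a unit-rate Poisson process on $\mathbb R\times\mathbb R_+$. In both the true and the comparison process, select the index when a point falls below its current rate. We exclude the event in (12) and two further events.

The first is that some $i\in S$ has no point below $\rho_i/2$ while it is active. This has probability at most $2p\exp(-q)$.

The second is that some $j$ has a point below $((|\beta_j|+\kappa_t)/\tau_t)^q$ while it is waiting or lies outside $S$. This height is at most $(3|\beta_j|/(2\tau_t))^q+(3\kappa_t/\tau_t)^q$. The two terms integrate to at most $(3/4)^q$ and $2kq(3c_0/q)^q$. The event therefore has probability at most $2p^2(3/4)^q$.

Outside these events, the comparison process selects every index before it expires, and (3) agrees with (4). By induction over the jumps, the two processes coincide. The first $k$ selections are therefore exactly $S$. For large $C_0$, the excluded events have total probability at most $1/(2p)$. $\square$

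### 3.1. Operators derived from the sensing matrix

The matrix $X$ has the *null space property* of order $K$ with constant $\varrho$ if
$$\|h_B\|_1\le\varrho\,\|h_{B^c}\|_1\qquad\text{for all }h\in\ker X\text{ and }|B|\le K.\tag{13}$$
If $\ell_1$ minimization recovers every $K$-sparse vector, then (13) holds with $\varrho=1$ [2, 15].

Call a prior *$(K,L)$-sparse* if $\bar k\le K/L$ and $\max_iw_i\le1/L$. For a uniform prior and $K\le p$, the first condition implies the second.

**Theorem 2.** *Let $\sigma=0$, and let $X$ satisfy (13) with $K\le p$ and $\varrho\le1$. Put*
$$L=\begin{cases}C\log^8p&\text{if }\varrho\le c/\log^4p,\\ (\log p)^{C\log(2p/K)}&\text{otherwise,}\end{cases}$$
*and assume $K\ge L$. For every $(K,L)$-sparse prior there is an operator $Y$, depending only on $X$ and $w$, with which Algorithm 1 returns $S$ with probability at least $1-1/p$ for arbitrary amplitudes.*

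The idea is to take the dual certificates of $\ell_1$ minimization, which depend nonlinearly on the signs, and keep their linear part. This is the Rademacher projection of Banach space theory.

**Lemma 3.** *Let $0<w_j\le\mu^2\le1$ for all $j$, and draw $s$ from the prior restricted to a set $I$. Let $v=v(s)\in\mathbb C^n$ be such that $u=X^Hv$ satisfies $|u_j|\le\mu+|s_j|$ for all $j$. For $i\in I$ put $y_i=\mathbb E[s_iv]/w_i$. Then*
$$|y_i^Hx_j|\le2\mu\ \ (j\ne i),\qquad \sum_{i\in I}w_i|y_i^Hx_j|^2\le4\mu^2,\qquad \sum_{i\in I}w_i\|y_i^HZ\|^2\le\mathbb E\big[\|u\|_w^2+\sigma^2\|v\|^2\big].$$

*Proof:* We have $x_j^Hy_i=\mathbb E[s_iu_j\mid s_i\ne0]$, whose modulus is at most $\mu+w_j$ for $j\ne i$. The variables $s_i/\sqrt{w_i}$ are orthonormal, and $\mathbb E|u_j|^2\le4\mu^2$. Bessel's inequality, applied to $u_j$ and to $Z^Hv$, gives the other two bounds. $\square$

Lemma 3 controls the filters only on average. To control all of them, we first null a small set of columns. Write $a\sim b$ if $a-b\in\mathrm{range}(X^H)$.

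**Lemma 4.** *Assume (13) with $\varrho>0$, and let $\pi_j>0$ satisfy $\sum_j\pi_j\le K$. There is a set $T$ with $|T|<K/2$ whose complement $U$ has the following property. If $a$ is supported on $B\subseteq U$, with $|B|\le K/2$ and $\|a\|_\infty\le1$, then $a\sim b$ for some $b$ supported on $U\setminus B$ with*
$$\|b\|_\infty\le2\varrho,\qquad \|b\|_\pi\le3\varrho\sqrt{|B|}.$$

*Proof:* By the Hahn–Banach theorem it suffices to show that
$$\|h_B\|_1\le2\varrho\|h'\|_1+3\varrho\sqrt{|B|}\,\|h''\|_{1/\pi}\tag{14}$$
for every such $B$, every $h\in\ker X$, and every splitting $h_{U\setminus B}=h'+h''$.

Start with $T=\emptyset$. While $|T|<K/2$ and some pair $(B_r,h_r)$ violates (14), add $B_r$ to $T$. Scale $h_r$ to have $\ell_1$ norm $|B_r|$ on $B_r$. Then
$$\|h_r'\|_1\le|B_r|/(2\varrho),\qquad \|h_r''\|_{1/\pi}^2\le|B_r|/(9\varrho^2).$$

Suppose that the process reaches $K/2\le|T|\le K$. Let $h=\sum_r\pm h_r$ with independent signs. By Jensen's inequality, $\mathbb E|h_i|\ge|(h_r)_i|$ for $i\in B_r$, so $\mathbb E\|h_T\|_1\ge|T|$. On the other hand, Cauchy–Schwarz gives
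$$\varrho\,\mathbb E\|h_{T^c}\|_1\le\varrho\sum_r\|h_r'\|_1+\varrho\sqrt K\Big(\sum_r\|h_r''\|_{1/\pi}^2\Big)^{1/2}\le\frac{|T|}2+\frac{\sqrt{K|T|}}3<|T|.$$
This contradicts (13). $\square$

*Proof of Theorem 2:* Let $\mu=c_1/\log^4p$ with $c_1$ small. Add $K/(Lp)$ to every $w_j$. This can only increase the first three terms of (1). We now have $\bar k\le2K/L$ and $\bar k/(2p)\le w_j\le2/L\le\mu^2$.

We first find a set $T$ with $|T|<K/2$ whose complement $U$ has the following property. Every $s\in\{0,\pm1\}^U$ with $\|s\|_0\le8K/L$ has a vector $b(s)\sim s$, supported on $U$, with
$$\|b(s)\|_\infty\le\mu,\qquad \|b(s)\|_w^2\le\mu^2\|s\|_0.\tag{15}$$
In the first case of the theorem, this is Lemma 4 with $\varrho=\mu/3$ and $\pi=w$.

In the second case, apply Lemma 4 with $\varrho=1$ and $\pi_j=\delta:=K/p$. Let $a$ be supported on $U$ with $\|a\|_\infty\le\theta$, and put $B=\{j:|a_j|>\theta/6\}$. Then $|B|\le36\|a\|^2/\theta^2$. If $|B|\le K/2$, the lemma gives $b\sim a_B$, supported on $U\setminus B$, with $\|b\|_\infty\le2\theta$ and $\|b\|\le18\|a\|/\sqrt\delta$. The vector $a'=a-a_B/3+b/3$ then satisfies
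$$a'\sim a,\qquad \|a'\|_\infty\le5\theta/6,\qquad \|a'\|\le7\|a\|/\sqrt\delta.$$

Start from $a=s$ and repeat this step $r=\lceil\log_{6/5}(1/\mu)\rceil=O(\log\log p)$ times. Every set $B$ that occurs has size at most $36(71/\delta)^r\|s\|_0$. So all steps are permitted, and (15) holds, as soon as $L\ge576(71/\delta)^r/\mu^2$. The stated $L$ meets this requirement.

Next fix $I\subseteq U$ and draw $s$ from the prior on $I$. If $\|s\|_0\le8K/L$, choose $v$ with $X^Hv=s-b(s)$. Otherwise put $v=0$. Given $s_i\ne0$, the first alternative has probability at least $1/2$ by Markov's inequality. The filters of Lemma 3 are therefore orthogonal to the columns of $X_T$, and
$$|y_i^Hx_i|\ge\tfrac12-\mu\ge\tfrac14,\qquad \sum_{i\in I}w_i\|y_i^HZ\|^2\le4\mu^2\sum_{i\in I}w_i.$$

Keep the filters with $\|y_i^HZ\|^2\le8\mu^2$. They account for at least half the prior mass of $I$. Start with $I=U$ and repeat on the remaining indices. After at most $\log_2(4p)$ rounds, every index in $U$ has a filter. After normalization, the first three terms of (1) on $U$ are at most $C\mu\sqrt{\log p}$.

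It remains to treat $T$. Its columns are linearly independent by (13). Multiply them by a large number $D$, which affects neither the algorithm nor the class of noiseless signals. Take their dual basis as their filters. Then $E_{TT}=0$, $E_{UT}=0$, and $E_{TU}\to0$ as $D\to\infty$.

For large $D$, the first three terms of (1) are thus at most $C\mu\sqrt{\log p}$ on all columns, also for the original prior. Lemma 1 and Theorem 1 complete the proof. $\square$

**Discussions:** Theorem 2 is an existence result, since we give no efficient way to find $T$. Under the usual stability guarantee of compressive sensing, the operator is computable and tolerates noise. The decoder in the next hypothesis need not be efficient.

**Theorem 3.** *Suppose that some map $\Delta:\mathbb C^n\to\mathbb C^p$ satisfies*
$$\|\Delta(X\beta+\eta)-\beta\|\le\frac{C_1}{\sqrt K}\min_{|B|\le K}\|\beta_{B^c}\|_1+C_2\|\eta\|\qquad\text{for all }\beta,\eta,$$
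*where $C_1\ge1$. Let $L=CC_1^2\log^6p\le K$, let the prior be $(K,L)$-sparse, and let $\sigma\le c/(C_2\log^3p)$. Then Algorithm 1, with a minimizer of (1), returns $S$ with probability at least $1-1/p$.*

*Proof:* The hypothesis forces $\Delta(0)=0$. Taking $\beta=h$ and $\eta=-Xh$ gives
$$|h_i|\le C_1K^{-1/2}\|h\|_1+C_2\|Xh\|\qquad\text{for all }h.$$
By duality, as in [7], there is $y_i$ with $\|y_i\|\le C_2$ such that $X^Hy_i$ is within $C_1/\sqrt K$ of the $i$th unit vector in $\ell_\infty$. Normalizing at most doubles these bounds. The squares of the first three terms of (1) are then at most $5C_1^2/L+4C_2^2\sigma^2$. Apply Lemma 1 and Theorem 1. $\square$

### 3.2. Operators derived from the signal prior

A matrix may fail (13) and still be well suited to a particular prior. Call $v$ a *$\mu$-certificate* for $(S,s)$ if
$$X_S^Hv=s_S,\qquad \|X_{S^c}^Hv\|_\infty\le\mu,\qquad \sigma\|v\|\le\mu\sqrt{\bar k}.$$
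For $\mu<1$ and injective $X_S$, the first two conditions are the standard criterion for $\ell_1$ recovery [15]. A smaller $\mu$ means a wider margin. The computable number $\gamma^*$ characterizes such certificates in the following sense.

**Theorem 4.** *Let $\bar k\ge1$.*

*(a) If $\gamma^*(X)\le c/\log p$, then a $(C\gamma^*(X)\log p)$-certificate exists with probability at least $1-1/p$.*

*(b) Let $0<\theta<1$, $\mu\le c\sqrt\theta$ and $\max_iw_i\le\mu^2$. If a $\mu$-certificate exists with probability at least $1/2$, then there is a set $U$ with $\sum_{i\notin U}w_i\le\theta\bar k+4$ and $\gamma^*(X_U)\le C\mu/\sqrt\theta$.*

*Proof:* Part (a) follows the argument of [16, 17]. On the event of Lemma 2, take $v=Y_S(X_S^HY_S)^{-1}s_S$. For $j\notin S$, the number $x_j^Hv$ is a sum of independent signs with coefficient norm at most $2\|E_{Sj}\|$. Hoeffding's inequality bounds all these numbers by $C\gamma^*\log p$. Also $\sigma\|v\|\le2\sigma\|Y_S\|\sqrt k$, and $k\le C\bar k\log p$ by Chernoff's inequality. These two estimates fail with total probability at most $1/(2p)$.

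For (b), discard the indices with $w_i=0$. Let $v$ be a certificate when one exists and zero otherwise, and apply Lemma 3. Then $\varphi_i=y_i^Hx_i$ is the probability that a certificate exists given $i\in S$. Let $\varphi\ge1/2$ be the unconditional probability.

Bessel's inequality for the variables $1_{i\in S}-w_i$ gives $\sum_iw_i(\varphi_i-\varphi)^2\le1/4$. The indices with $\varphi_i<1/4$ therefore have mass at most 4. Lemma 3 also gives $\sum_iw_i\|y_i^HZ\|^2\le5\mu^2\bar k$. The indices with $\|y_i^HZ\|^2>5\mu^2/\theta$ therefore have mass at most $\theta\bar k$. Delete both sets, normalize, and apply Lemma 1. $\square$

**Discussions:** If $\mu\le c\sqrt\theta/\log^3p$ in (b), then Algorithm 1 succeeds on $X_U$ for signals drawn from the prior restricted to $U$.

No deletion is needed for cyclic convolution, partial Fourier or full Gabor matrices with a uniform prior and $\bar k>8$. With $\theta=1/2$, at least one filter survives the proof, and its bounds hold against all columns. Its shifts give an operator for which $|y_i^Hx_j|$ depends only on $i-j$, so Lemma 1 applies to the whole matrix.

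## 4. EXAMPLES

### 4.1. Matrices far from an isometry

The first experiment in [1] uses independent entries uniform on $[0,1]$. After normalization, distinct columns have inner product near $3/4$. Subtracting the rows in pairs gives a centered subgaussian matrix. With high probability, a stable decoder therefore exists with $K\asymp n/\log(ep/n)$ and $C_1,C_2=O(1)$ [15]. For $C\log^7p\le n\le p$, Theorem 3 gives recovery at expected sparsity $cn/\log^7p$ and noise level $c/\log^3p$.

Adjacency matrices of suitable constant-degree expanders with $n=p/2$ satisfy (13) with $K$ proportional to $p$ [18]. Theorem 2 gives noiseless recovery at sparsity $p/\mathrm{polylog}(p)$, although their coherence is bounded away from zero.

### 4.2. The matched filter

Let $X$ have unit columns and coherence $\mu(X)$, and take $Y=X$. Theorem 1 applies when $\mu(X)$, $\|XW^{1/2}\|$ and $\sigma$ are at most $c/\log^3p$. For a uniform prior this allows $\bar k\le cp/(\|X\|^2\log^6p)$. Up to powers of the logarithm, these are the conditions of Candès and Plan [17] for $\ell_1$ minimization.

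## 5. CONCLUSIONS

For random supports and signs, a single oblique operator turns the null space property into a guarantee for randomized matching pursuit. The loss in sparsity is polylogarithmic when the order of the property is proportional to $p$ or its constant is at most $c/\log^4p$. The guarantee does not depend on the dynamic range.

We have not optimized the logarithmic factors. It remains open whether the deterministic selection rule has the same guarantee, and whether the loss stays polylogarithmic when $K\ll p$ and the null space constant is fixed.
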